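\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ld}{\overline{\mathrm{ld}}}

\title{A Speed Limit for Regret Matching in Every Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that there is no finite game in which the regret matching procedure of Hart and Mas-Colell approaches a mixed distribution of play faster than $n^{-1/3}$, and that this is the exact order of its error in almost every zero-sum game without a saddle point. The result follows from an all-time anti-concentration bound for a general class of conditional learning rules, none of which can beat $n^{-1/2}$ at a mixed limit in any game.
\end{abstract}

\noindent\textbf{Keywords:} regret matching; correlated equilibrium; anti-concentration; iterate-dependent Markov noise

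\section{Introduction}\label{sec-intro}

The speed at which simple learning rules approach equilibrium in repeated games has been studied extensively. For correlated equilibria, classical procedures include those of \citet{FV}, \citet{FL}, \citet{HM} and \citet{BM}; for accelerated ones see \citet{CP} and \citet{ADF}. A particularly simple one is the \emph{regret matching} of \citet{HM}. Here a player leaves the current action for another with probability proportional to the average regret for that replacement. (The name is also used for a rule based on unconditional regrets, as in \citet{ATZ}, which is not our subject.)

Hart and Mas-Colell proved that the empirical distribution of play converges almost surely to the set of correlated equilibria. They also studied a companion procedure, in which each action is drawn from a stationary distribution of the regret matrix, and whose average regret is $O(n^{-1/2})$. Regret matching itself takes only one step of that Markov chain per round, and their analysis does not identify its rate. \citet{Cahn} extended the convergence theorem to other switching functions. \citet{GLS} analyzed a relative based on power iteration and obtained a guarantee slower than $n^{-1/2}$.

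Lower bounds in this area usually exhibit a hard game or a hard family of games \citep{DDK,CP}. They leave open the possibility that a rule is fast in most games. We ask about the best case instead: \emph{is there any game in which regret matching approaches a mixed equilibrium quickly}, say at the sampling rate $n^{-1/2}$? We show that there is none.
\begin{itemize}
\item In every finite game, almost surely, the empirical distribution does not converge at rate $o(n^{-1/3})$ to any distribution other than a point mass.
\item If all pure Nash equilibria are strict, as holds generically, then either play freezes at one of them or there is no convergence at rate $o(n^{-1/3})$ to any distribution at all.
\item The distance to the set of correlated equilibria has exact order $n^{-1/3}$ whenever the affine hull of that set contains no point mass. This covers every game with a unique, non-pure correlated equilibrium, and almost every zero-sum game without a saddle point.
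\end{itemize}
The lower bounds are instances of a principle that does not involve payoffs. Suppose that the rates at which a player leaves an action depend only on the counts collected while that action was played. Then $O(n^\gamma)$ changes of action cannot produce an accuracy better than $n^{-\gamma/2}$.

A related line of work uses conservation or expansion of volume to exclude convergence of the current mixed strategies \citep{ChP,Flokas}. A recent preprint \citep{Counts} gives almost sure lower bounds for the current strategies of count-based rules in binary games, under a regret constraint. Our object is the empirical distribution, in games of any size. For Markov processes with fixed rates, a trade-off between precision and the number of jumps is known as the kinetic uncertainty relation \citep{DB}. Our difficulty is that the rates react to the past, and general feedback does suppress fluctuations (see Remark 1).

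The proof combines three existing devices. The first is an invariant measure built from spanning trees, as in \citet{AT} and, for a single walk with local memory, \citet{KLS}. We show that such a measure is available for interacting learners. The second is to bound exponential moments by norms of tilted transition matrices \citep{Lezaud}. The third is the summation by parts used with the Poisson equation in stochastic approximation with iterate-dependent Markov noise \citep{BMP}, which \citet{CBD} use to obtain all-time bounds. There, the slow motion of the iterate controls a sum over the jumps of the noise. We bound such a sum directly, with no mixing or Lipschitz assumption, and deduce that the iterate cannot linger near any one value.

The sense in which our bounds hold deserves a comment. An empirical frequency may cross its limit infinitely often, so no lower bound on its error can hold at every time. We bound instead the proportion of times at which the error is small. With times weighted logarithmically, the upper and lower bounds match up to constants. With equal weights, they match up to logarithmic factors.

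Section \ref{sec-main} describes the class of rules and states the main theorem, and Section \ref{sec-proof} proves it. Section \ref{sec-conseq} derives the trade-off between switching and accuracy. Section \ref{sec-apps} treats regret matching, and Section \ref{sec-concl} lists what remains open. Appendix A records a martingale inequality, and Appendix B estimates the number of switches made by regret matching.

We write $I\{\cdot\}$ for an indicator, $y^+$ for the componentwise positive part, and $e_s$ for the unit vector, or point mass, at $s$. A distribution is \emph{mixed} if it is not a point mass. The upper logarithmic density of a set $T$ of positive integers is
\[
\ld(T):=\limsup_{n\to\infty}\frac1{\log n}\sum_{t\in T,\ t\le n}\frac1t .
\]
It equals $1$ if $T$ contains all large integers.

\section{Main Result}\label{sec-main}

There are $N\ge1$ players. Player $i$ has an action set $A_i$ of size $m_i$, with $2\le m_i\le m$, and $S:=\prod_iA_i$. The profile played at time $t\ge1$ is $s_t=(s_{t,1},\dots,s_{t,N})$, where $s_1$ is arbitrary. The count vector and the empirical distribution are
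\[
x_t:=\sum_{\tau\le t}e_{s_\tau}\in\mathbb Z_+^S,\qquad z_t:=x_t/t .
\]
Let $|x|:=\sum_sx(s)$ and $\mathcal F_t:=\sigma(s_1,\dots,s_t)$. Each player has \emph{rates} $q_i(x;j,k)\ge0$, defined for $x\in\mathbb Z_+^S$ and distinct $j,k\in A_i$. We fix $\kappa\ge0$ and $\beta\in(0,1/2]$ and assume the following.

\begin{itemize}
\item The rates out of an action do not fall while other actions are played:
\begin{equation}\label{mono}
q_i(x+e_s;j,k)\ge q_i(x;j,k)\quad\text{whenever player $i$'s action in $s$ is not } j.
\end{equation}
Equality holds if the rates out of $j$ depend only on the counts of the profiles in which $i$ played $j$.

\item The rates are initially positive and grow at most polynomially:
\begin{equation}\label{growth}
q_i(0;j,k)\ge1,\qquad q_i(x;j,k)\le(|x|+2)^\kappa .
\end{equation}

\item Given $\mathcal F_t$, the players move independently, and $P(s_{t+1,i}=k\mid\mathcal F_t)=K_i(x_t;s_{t,i},k)$. For each $i$ and $x\ne0$, the stochastic matrix $K_i(x)$ has one of two forms.
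\begin{enumerate}[(i)]
\item \emph{One step with inertia.} For some $\lambda_i(x)>0$ we have $K_i(x;j,k)=q_i(x;j,k)/\lambda_i(x)$ for $k\neq j$, and $K_i(x;j,j)\ge\beta$ for all $j$.
\item \emph{A stationary draw.} All rows of $K_i(x)$ are equal to one stationary distribution of the continuous-time chain with rates $q_i(x;\cdot,\cdot)$.
\end{enumerate}
\end{itemize}
The rates need not be continuous in any sense, and the chains they define may be reducible. Different players may use different rules.

Fix a statistic $F:S\to[0,1]$, for instance a payoff or the indicator of a profile. Fix also $\alpha\in(0,1/2]$ and $\delta\in(0,1)$. Define
\begin{align*}
\bar F_t&:=\frac1t\sum_{\tau\le t}F(s_\tau), & \Delta(v)&:=\min_{s\in S}|F(s)-v|,\\
\sigma_{i,t}&:=I\{s_{t+1,i}\ne s_{t,i}\}, & B_n(\alpha)&:=\sum_{t<n}t^{-2\alpha}\sum_i\sigma_{i,t},\\
D&:=(1+\kappa/2)|S|, & \ell_n&:=(D+4)\log(n+2)+\log(1/\delta).
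\end{align*}
Thus $B_n(\alpha)$ is a weighted count of the switches made before time $n$.

\begin{theorem}\label{main}
Under the above assumptions the following hold.
\begin{enumerate}[(a)]
\item With probability at least $1-\delta$, simultaneously for all $n\ge1$, all $\varepsilon>0$ and all $v\in[0,1]$ with $\Delta(v)>0$,
\begin{equation}\label{mainbound}
\sum_{\varepsilon^{-2}\le t\le n}\frac1t\,I\big\{|\bar F_t-v|\le\varepsilon t^{-\alpha}\big\}
\ \le\ \frac{\varepsilon}{\Delta(v)}\left(20B_n(\alpha)+\frac{350\,\ell_n}{\beta}\right).
\end{equation}
\item Almost surely, for all such $\varepsilon$ and $v$,
\begin{equation}\label{maindensity}
\ld\big\{t:|\bar F_t-v|\le\varepsilon t^{-\alpha}\big\}
\ \le\ \frac{\varepsilon}{\Delta(v)}\left(20\limsup_{n\to\infty}\frac{B_n(\alpha)}{\log n}+\frac{350(D+4)}{\beta}\right).
\end{equation}
\end{enumerate}
\end{theorem}

Because the bounds are simultaneous in $v$, they apply when $v$ is the random limit of $\bar F_t$.

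\medskip
\noindent\textbf{Remark 1:} Assumption (\ref{mono}) cannot be dropped. Consider one player with two actions, who switches with probability $1/2$ when the current action has been played more often than the other, and otherwise stays. The remaining assumptions hold with $q(x;j,k)=I\{x(j)>x(k)\}$ for $x\ne0$. Each lead lasts for a geometric time before it is corrected, so $z_t$ tends to $(1/2,1/2)$ at rate $O(t^{-1}\log t)$. Deterministic alternation shows that $\beta>0$ is needed as well.

\medskip
\noindent\textbf{Remark 2:} Independent uniform play belongs to the class, with all rates equal to $1$. Hence, for $\alpha=1/2$, the linear dependence on $\varepsilon$ in (\ref{maindensity}) cannot be improved.

\section{Proof of the Main Theorem}\label{sec-proof}

We first construct a measure on pairs $(x,s)$. Let $\mathcal T_i(j)$ be the set of spanning trees of the complete graph on $A_i$, with all edges directed towards $j$. For a profile $s$, write $s^i$ for the action of player $i$. Put
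\[
w_i(x,j):=\sum_{T\in\mathcal T_i(j)}\ \prod_{(a\to b)\in T}q_i(x;a,b),\qquad w(x,s):=\prod_iw_i(x,s^i).
\]
The Markov chain tree theorem \citep[see][]{AT} states that
\begin{equation}\label{tree}
\sum_{k\ne j}w_i(x,k)\,q_i(x;k,j)=w_i(x,j)\sum_{k\ne j}q_i(x;j,k),\qquad j\in A_i .
\end{equation}
This is a polynomial identity, so it holds for reducible chains too. It is important that we do not normalize $w$.

\begin{lemma}\label{lem-tree}
\begin{enumerate}[(a)]
\item $w_i(x,\cdot)K_i(x)=w_i(x,\cdot)$ for all $i$ and $x\ne0$.
\item $w(x,s)\le w(x+e_s,s)$ for all $x$ and $s$.
\item For all $s'\in S$ and $n\ge1$, we have $w(e_{s'},s')>0$ and
\[
\sum_{|x|=n}\sum_sw(x,s)\le(n+2)^{2D}\,w(e_{s'},s').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For form (i) this is (\ref{tree}). For form (ii) there is nothing to prove if $w_i(x,\cdot)=0$. Otherwise some tree has positive weight, so some action can be reached from all others. The stationary distribution is then unique, and by (\ref{tree}) it is proportional to $w_i(x,\cdot)$.

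(b) A tree directed towards $s^i$ has no edge leaving $s^i$. So (\ref{mono}) applies to each of its edges.

(c) The number $\tau_i:=|\mathcal T_i(j)|$ does not depend on $j$. By (b) and (\ref{growth}), $w(e_{s'},s')\ge w(0,s')\ge\prod_i\tau_i$. Since $\sum_i(m_i-1)\le|S|$, we also have $w(x,s)\le(n+2)^{\kappa|S|}\prod_i\tau_i$ when $|x|=n$. The number of pairs $(x,s)$ with $|x|=n$ is at most $|S|(n+1)^{|S|}\le(n+2)^{2|S|}$.
\end{proof}

The next lemma shows that a small tilt of a transition matrix can be paid for by a quadratic charge on each switch.

\begin{lemma}\label{lem-step}
Let $K$ be a finite stochastic matrix that has either all diagonal entries at least $\beta$ or all rows equal. Let $\pi\ge0$ satisfy $\pi K=\pi$, and write $\|\phi\|^2:=\sum_j\pi_j\phi_j^2$. Suppose that $\max h-\min h\le\theta\le\beta/20$, and define
\[
\widetilde K_{jk}:=K_{jk}\exp\Big(h_k-h_j-\frac{24\theta^2}{\beta}I\{k\ne j\}\Big).
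\]
Then $\|\widetilde K\phi\|\le\|\phi\|$ for every $\phi\ge0$.
\end{lemma}

\begin{proof}
Let $f_{jk}:=\pi_jK_{jk}$, and let $\sum'$ denote summation over ordered pairs $j\ne k$. Invariance of $\pi$ gives
\begin{equation}\label{circ}
{\sum}'f_{jk}\,g_j={\sum}'f_{jk}\,g_k\quad\text{for every vector }g.
\end{equation}
Put
\[
\mathcal E:={\sum}'f_{jk}(\phi_j-\phi_k)^2,\qquad V:={\sum}'f_{jk}\phi_j^2={\sum}'f_{jk}\phi_k^2 .
\]
We have
\begin{equation}\label{diss}
\|\phi\|^2-\|K\phi\|^2=\frac12\sum_{j,k,l}\pi_jK_{jk}K_{jl}(\phi_k-\phi_l)^2\ \ge\ \beta\mathcal E .
\end{equation}
Indeed, if the diagonal is at least $\beta$, keep the terms with $k=j$ or $l=j$. If the rows are equal, the middle expression equals $\mathcal E/2$.

Shift $h$ so that $|h_j|\le\theta/2$. Let $\gamma:=20\theta^2/\beta\le\theta$ and $a_{jk}:=h_k-h_j-\gamma$, so that $|a_{jk}|\le2\theta$. Since $e^{a-a^2}\le1+a$ for $|a|\le1/2$, we have $\widetilde K_{jk}\le K_{jk}(1+a_{jk})$ for $k\ne j$. Hence
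\[
0\le\widetilde K\phi\le K\phi+\rho,\qquad\text{where }\rho_j:=\sum_{k\ne j}K_{jk}a_{jk}\phi_k .
\]
By Jensen's inequality, $\|\rho\|^2\le4\theta^2V$ and $\|K\phi-\phi\|^2\le\mathcal E$. Let $\langle\cdot,\cdot\rangle$ be the bilinear form associated with $\|\cdot\|$. Using (\ref{circ}) with $g_j=h_j\phi_j^2$, and then the Cauchy--Schwarz inequality,
\begin{align*}
\langle\phi,\rho\rangle
&={\sum}'f_{jk}(h_k-h_j)\phi_j^2-\gamma V+{\sum}'f_{jk}a_{jk}\phi_j(\phi_k-\phi_j)\\
&={\sum}'f_{jk}h_k(\phi_j-\phi_k)(\phi_j+\phi_k)-\gamma V+{\sum}'f_{jk}a_{jk}\phi_j(\phi_k-\phi_j)\\
&\le\theta\sqrt{V\mathcal E}-\gamma V+2\theta\sqrt{V\mathcal E}.
\end{align*}
Together with (\ref{diss}), these estimates give
\begin{align*}
\|\widetilde K\phi\|^2
&\le\|K\phi\|^2+2\langle\phi,\rho\rangle+2\langle K\phi-\phi,\rho\rangle+\|\rho\|^2\\
&\le\|\phi\|^2-\beta\mathcal E+10\theta\sqrt{V\mathcal E}+4\theta^2V-2\gamma V\\
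&\le\|\phi\|^2+\Big(\frac{25}\beta+4-\frac{40}\beta\Big)\theta^2V\ \le\ \|\phi\|^2.\qedhere
\end{align*}
\end{proof}

The two lemmas yield a concentration inequality for sums over switches. Let
\[
s_t^{[i]}:=(s_{t+1,1},\dots,s_{t+1,i},s_{t,i+1},\dots,s_{t,N})
\]
be the profile in which the first $i$ players have already moved. Thus $s_t^{[0]}=s_t$ and $s_t^{[N]}=s_{t+1}$.

\begin{lemma}\label{lem-conc}
For each $i$, let $h_i(x,s)$ and $\theta_i(x)$ be arbitrary real functions such that
\[
\max_sh_i(x,s)-\min_sh_i(x,s)\le\theta_i(x)\le\beta/20\quad\text{for all }x\ne0.
\]
Define
\[
\zeta_t:=\sum_{i=1}^N\Big(h_i(x_t,s_t^{[i]})-h_i(x_t,s_t^{[i-1]})-\frac{24}{\beta}\theta_i(x_t)^2\sigma_{i,t}\Big).
\]
Then $E\exp(\sum_{t<n}\zeta_t)\le(n+2)^D$ for every $n$. Consequently,
\begin{equation}\label{tail}
P\Big(\sum_{t<n}\zeta_t>\ell_n\Big)\le\delta(n+2)^{-4}.
\end{equation}
\end{lemma}

\begin{proof}
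We may condition on $s_1$. For $x\ne0$, define operators on functions $\Psi:S\to\mathbb R$ by
\[
(\widetilde K_i(x)\Psi)(s):=\sum_{k\in A_i}K_i(x;s^i,k)\,
e^{\,h_i(x,(k,s^{-i}))-h_i(x,s)-24\theta_i(x)^2I\{k\ne s^i\}/\beta}\ \Psi(k,s^{-i}).
\]
The measure $w(x,\cdot)$ is a product. Apply Lemmas \ref{lem-tree}(a) and \ref{lem-step} for each fixed $s^{-i}$. They show that $\widetilde K_i(x)$ does not increase $\sum_sw(x,s)\Psi(s)^2$ when $\Psi\ge0$.

Define $\psi_t(x,s)$, for $|x|=t$, by backward recursion: $\psi_n\equiv1$ and
\[
\psi_t(x,\cdot):=\widetilde K_1(x)\cdots\widetilde K_N(x)\Psi_x,\qquad\text{where }\Psi_x(s):=\psi_{t+1}(x+e_s,s).
\]
Since $(x_t,s_t)$ is a Markov chain, the expectation to be bounded is $\psi_1(e_{s_1},s_1)$. Let
\[
Z_t:=\sum_{|x|=t}\sum_sw(x,s)\psi_t(x,s)^2 .
\]
Then
\[
Z_t\le\sum_{|x|=t}\sum_sw(x,s)\,\psi_{t+1}(x+e_s,s)^2
\le\sum_{|x|=t}\sum_sw(x+e_s,s)\,\psi_{t+1}(x+e_s,s)^2\le Z_{t+1}.
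\]
The second inequality is Lemma \ref{lem-tree}(b). The third holds because $(x,s)\mapsto(x+e_s,s)$ is injective. By Lemma \ref{lem-tree}(c),
\[
w(e_{s_1},s_1)\,\psi_1(e_{s_1},s_1)^2\le Z_1\le Z_n\le(n+2)^{2D}w(e_{s_1},s_1).
\]
This proves the moment bound, and Markov's inequality gives (\ref{tail}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Denote the left side of (\ref{mainbound}) by $L_n(v,\varepsilon)$. At first, fix $n$, $v$ and $\varepsilon$ with $0<\varepsilon\le\Delta/2$, where $\Delta:=\Delta(v)$. Put
\[
y_t:=\bar F_t-v,\qquad b(s):=\operatorname{sign}(F(s)-v),\qquad b_t:=b(s_t).
\]
Let $\varphi_t(y)$ be the projection of $y/(2\varepsilon)$ onto $[-t^{-\alpha},t^{-\alpha}]$, and let $H_t:=\varphi_t(y_t)$. We claim that for $t\ge2$,
\begin{equation}\label{cross}
b_t\big(\varphi_t(y_t)-\varphi_t(y_{t-1})\big)\ \ge\ \frac{\Delta}{4\varepsilon t}\,I\{t\ge\varepsilon^{-2},\ |y_t|\le\varepsilon t^{-\alpha}\}.
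\end{equation}
By symmetry, suppose that $b_t=1$, so that $\xi:=F(s_t)-v\ge\Delta\ge2\varepsilon$. The function $\varphi_t$ is nondecreasing and is constant on $[\xi,\infty)$. Since $y_t$ lies between $y_{t-1}$ and $\xi$, the left side of (\ref{cross}) is nonnegative. Now suppose that the indicator equals $1$. Then $|y_t-y_{t-1}|\le1/t\le\varepsilon t^{-\alpha}$, so both $y_t$ and $y_{t-1}$ lie in the interval where $\varphi_t(y)=y/(2\varepsilon)$. Moreover,
\[
y_t-y_{t-1}=\frac{\xi-y_t}{t-1}\ge\frac{\Delta}{2t}.
\]
This proves (\ref{cross}).

We have $|H_t|\le t^{-\alpha}$ and $|\varphi_t-\varphi_{t-1}|\le(t-1)^{-\alpha}-t^{-\alpha}$. Also, $t=1$ does not contribute to $L_n(v,\varepsilon)$, since $\varepsilon<1$. Summation by parts and (\ref{cross}) therefore give
\begin{equation}\label{parts}
\sum_{t<n}H_t(b_t-b_{t+1})=H_1b_1-H_nb_n+\sum_{t=2}^nb_t(H_t-H_{t-1})\ \ge\ \frac{\Delta}{4\varepsilon}L_n(v,\varepsilon)-2 .
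\end{equation}

To bound the left side, apply Lemma \ref{lem-conc} with the same functions for every player:
\[
h_i(x,s):=-\frac\beta{40}\,\varphi_{|x|}\Big(\frac{\sum_{s'}x(s')F(s')}{|x|}-v\Big)\,b(s),\qquad\theta_i(x):=\frac\beta{20}|x|^{-\alpha}.
\]
The sum over players telescopes, and
\[
\sum_{t<n}\zeta_t=\frac\beta{40}\Big(\sum_{t<n}H_t(b_t-b_{t+1})-2.4\,B_n(\alpha)\Big).
\]
By (\ref{tail}), (\ref{parts}) and $\ell_n/\beta\ge2$, with probability at least $1-\delta(n+2)^{-4}$,
\begin{equation}\label{fixed}
L_n(v,\varepsilon)\le\frac{4\varepsilon}{\Delta(v)}\Big(2.4\,B_n(\alpha)+\frac{41\,\ell_n}\beta\Big).
\end{equation}

Take a union bound over $n$ and, for each $n$, over the pairs $v,\varepsilon\in\{0,1/n,\dots,1\}$ with $0<\varepsilon\le\Delta(v)/2$. Then (\ref{fixed}) holds for all of them, outside an event of probability at most $\delta\sum_n(n+2)^{-2}\le\delta$. We work outside this event, and let $n,v,\varepsilon$ be arbitrary with $\Delta(v)>0$.

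If $\varepsilon>\Delta(v)/5$, then (\ref{mainbound}) follows from $L_n\le1+\log n\le\ell_n$. If $n<\varepsilon^{-2}$, the sum is empty. In the remaining case $1/n\le\varepsilon/5$, and $1/n\le\varepsilon t^{-\alpha}$ for all $t\le n$. Choose grid points $v'$ and $\varepsilon'$ with $|v-v'|\le1/(2n)$ and $\varepsilon'\in[3\varepsilon/2,2\varepsilon]$. Then
\[
L_n(v,\varepsilon)\le L_n(v',\varepsilon'),\qquad\Delta(v')\ge0.98\,\Delta(v),\qquad\varepsilon'\le\Delta(v')/2 .
\]
Since $4\varepsilon'/\Delta(v')\le8.2\,\varepsilon/\Delta(v)$, inequality (\ref{fixed}) at $(v',\varepsilon')$ gives (\ref{mainbound}). This proves (a).

For (b), divide (\ref{mainbound}) by $\log n$ and let $n\to\infty$. The finitely many terms with $t<\varepsilon^{-2}$ do not affect the limit. The resulting statement does not involve $\delta$, so it holds with probability one.
\end{proof}

\section{Some Consequences}\label{sec-conseq}

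Let $J_n:=\sum_{t\le n}\sum_i\sigma_{i,t}$ be the total number of switches. The theorem limits the accuracy that a given number of switches can buy.

\begin{corollary}\label{cor-switch}
Fix $\gamma\in(0,1]$. Almost surely on the event $\{J_n=O(n^\gamma)\}$, every mixed distribution $\nu$ on $S$ satisfies
\[
\ld\big\{t:\|z_t-\nu\|_1\le\varepsilon t^{-\gamma/2}\big\}=O(\varepsilon),\qquad\text{and hence}\qquad\limsup_{t\to\infty}t^{\gamma/2}\|z_t-\nu\|_1>0 .
\]
In particular, for every rule in the class, the probability that $z_t$ converges to a mixed distribution at rate $o(t^{-1/2})$ is zero.
\end{corollary}

\begin{proof}
If $J_n=O(n^\gamma)$, summation by parts gives $B_n(\gamma/2)=O(\log n)$. Theorem \ref{main}(b) holds simultaneously for the finitely many indicators $F=I\{\cdot=s\}$. Choose $s$ with $0<\nu(s)<1$ and take $v=\nu(s)$. This gives the first claim. If the upper limit were zero, the density would be $1$ for every $\varepsilon$, a contradiction. For the last claim, note that $J_n\le Nn$.
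\end{proof}

Part (a) of the theorem also gives a statement in which all times have equal weight.

\begin{corollary}\label{cor-natural}
Almost surely on the event $\{B_n(\alpha)=O(\log n)\}$, for every $v\in[0,1]$ with $\Delta(v)>0$, the set
\[
\{t\ge2:|\bar F_t-v|\le t^{-\alpha}(\log t)^{-2}\}
\]
has natural density zero.
\end{corollary}

\begin{proof}
Almost surely, the conclusion of Theorem \ref{main}(a) holds for some $\delta\in\{1/2,1/3,\dots\}$. For large $n$, apply it with $\varepsilon=(\log(n/2))^{-2}$. The number of elements of the set in $[n/2,n]$ is at most $nL_n(v,\varepsilon)=O(n/\log n)$. Summing over dyadic intervals gives the claim.
\end{proof}

\section{Applications to Regret Matching}\label{sec-apps}

We now equip the players with payoffs $u_i:S\to[0,1]$. We first prove the lower bound in every game, and then identify games in which it is the exact rate.

\subsection{Arbitrary Games}

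The cumulative regret of player $i$ for having played $j$ instead of $k$ is
\[
X_i(x;j,k):=\sum_{s:\,s^i=j}x(s)\big(u_i(k,s^{-i})-u_i(s)\big).
\]
Fix $\mu>m-1$. Under the procedure of \citet{HM}, a player who used $j$ at time $t$ moves to $k\ne j$ with probability
\[
\frac{X_i(x_t;j,k)^+}{\mu t},
\]
and otherwise repeats $j$. To put this in the form of Section \ref{sec-main}, let $\lambda_i(x):=\mu|x|$ and
\begin{equation}\label{rates}
q_i(x;j,k):=\begin{cases}X_i(x;j,k)^+&\text{if }\sum_{s:\,s^i=j}x(s)>0,\\ 1&\text{otherwise.}\end{cases}
\end{equation}
The second line does not alter the process, because the current action has always been played at least once. The rates out of $j$ do not change while other actions are played, so (\ref{mono}) holds. Since $q_i\le\max(1,|x|)$, (\ref{growth}) holds with $\kappa=1$. The matrices $K_i(x)$ have form (i) with $\beta:=\min\{1/2,\,1-(m-1)/\mu\}$.

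Measure the average regrets by $r_{i,t}:=\|X_i(x_t)^+\|_2/t$, where the norm is the Euclidean norm of the entries, and let $r_t:=\max_ir_{i,t}$. From now on $C$ denotes constants that depend only on $\mu$ and $m_1,\dots,m_N$, and not on the payoffs. To apply Theorem \ref{main} we need to count switches. The following estimate is derived from Lemma \ref{lem-conc} in Appendix B.

\begin{lemma}\label{lem-switch}
Under regret matching, with probability at least $1-\delta$, for all $n\ge1$,
\[
B_n(1/3)+nr_n^3+\sum_{t\le n}r_t^3\ \le\ C\log\frac{n+2}\delta .
\]
\end{lemma}

For a distribution $\nu$, let $\Delta^*(\nu):=\max_s\min\{\nu(s),1-\nu(s)\}$. This is positive exactly when $\nu$ is mixed.

\begin{corollary}\label{cor-all}
Let all players use regret matching in an arbitrary finite game. Then the following hold almost surely.
\begin{enumerate}[(a)]
\item For every mixed $\nu$ and every $\varepsilon>0$,
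\[
\ld\big\{t:\|z_t-\nu\|_1\le\varepsilon t^{-1/3}\big\}\le\frac{C\varepsilon}{\Delta^*(\nu)},
\qquad
\limsup_{t\to\infty}t^{1/3}\|z_t-\nu\|_1\ge\frac{\Delta^*(\nu)}C .
\]
\item Suppose that all pure Nash equilibria, if there are any, are strict. Then either $s_t$ is eventually constant and equal to one of them, or $\limsup_tt^{1/3}\|z_t-\nu\|_1>0$ for every distribution $\nu$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By Lemma \ref{lem-switch}, $\limsup_nB_n(1/3)/\log n\le C$ almost surely. Apply Theorem \ref{main}(b) to the indicator of a profile $s$ attaining $\Delta^*(\nu)$, with $v=\nu(s)$. This gives the first inequality. The second follows because the density is $1$ for every $\varepsilon$ that exceeds the upper limit.

(b) Suppose that the upper limit is zero for some $\nu$. By (a), $\nu=e_s$ for some $s$. Then
\[
X_i(x_t;s^i,k)/t\to u_i(k,s^{-i})-u_i(s)\quad\text{for all $i$ and }k\ne s^i.
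\]
Lemma \ref{lem-switch} gives $r_t\to0$, so $s$ is a Nash equilibrium and is therefore strict. The regrets $X_i(x_t;s^i,k)$ are then all negative from some time on. The profile $s$ is played infinitely often, and once it is played after that time, no player ever leaves it.
\end{proof}

\subsection{Zero-Sum Games and Exact Rates}

The correlated equilibria form the nonempty polytope $\mathcal C$ of distributions $\nu$ with $X_i(\nu;j,k)\le0$ for all $i,j,k$. Let $d_t:=\min_{\nu\in\mathcal C}\|z_t-\nu\|_1$. Clearly $r_t\le md_t$. Conversely, \citet{Hoffman} showed that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Thus $d_t\le c\,r_t$, with $c$ depending on the game.

\begin{corollary}\label{cor-exact}
Suppose that the affine hull of $\mathcal C$ contains no point mass. There is a constant $C'$, depending on the game and on $\mu$, such that almost surely, for all $\varepsilon\in(0,1)$,
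\[
\ld\big\{t:\ t^{1/3}d_t\notin[\varepsilon,1/\varepsilon]\big\}\le C'\varepsilon .
\]
Moreover, almost surely, along a set of times of natural density one,
\[
t^{-1/3}(\log t)^{-2}\le d_t\le C'\,t^{-1/3}(\log t)^{1/3}.
\]
The same bounds hold for $r_t$, up to constant factors.
\end{corollary}

\begin{proof}
Let $W$ be the vector space of functions $F:S\to\mathbb R$ whose mean is the same under all $\nu\in\mathcal C$, and call this mean $v(F)$. By hypothesis, $\{F\in W:F(s)=v(F)\}$ is a proper subspace of $W$ for each $s$. Finitely many proper subspaces cannot cover $W$. Hence some $F\in W$ has $F(s)\ne v(F)$ for all $s$, and we may rescale it to take values in $[0,1]$. For this $F$ we have $d_t\ge|\bar F_t-v(F)|$. Both lower bounds now follow from Theorem \ref{main}(b), Corollary \ref{cor-natural} and Lemma \ref{lem-switch}.

For the upper bounds, use $d_t\le c\,r_t$ and
\[
\sum_{t\le n}\frac1t\,I\{t^{1/3}d_t>1/\varepsilon\}\le\varepsilon^3c^3\sum_{t\le n}r_t^3,
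\]
and apply Lemma \ref{lem-switch} again.
\end{proof}

The hypothesis holds whenever $\mathcal C$ consists of one mixed distribution. We next check it for two-player zero-sum games, normalized so that $u_1+u_2=1$.

\begin{corollary}\label{cor-zero}
The conclusions of Corollary \ref{cor-exact} hold in every zero-sum game whose value is not an entry of the payoff matrix. For Lebesgue almost every payoff matrix, either this is the case, or the game has a saddle point at which play almost surely freezes after finitely many rounds.
\end{corollary}

\begin{proof}
Let $v$ be the value, and let $\nu\in\mathcal C$ have marginals $\nu_1,\nu_2$. Summing the equilibrium inequalities over $j$ gives
\[
u_1(\nu)\ge\max_ku_1(k,\nu_2)\ge v\ge\min_lu_1(\nu_1,l)\ge u_1(\nu).
\]
So both marginals are optimal, and $u_1(\cdot)=v$ on the affine hull of $\mathcal C$. This proves the first assertion.

For the second, we may assume that the entries are positive and distinct. A saddle point $s$ is then strict, the optimal strategies are unique, and $\mathcal C=\{e_s\}$. Hence $z_t\to e_s$, and play freezes as in the proof of Corollary \ref{cor-all}(b).

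Suppose that there is no saddle point. By the theorem of \citet{SS}, a matrix game with nonzero value has a pair of optimal strategies supported on a square submatrix $M$, with the row strategy $\pi$ satisfying $\pi^TM=v\mathbf 1^T$. Here $M$ has order at least two, and $\det(M-v\mathbf 1\mathbf 1^T)=0$. If $v$ equals an entry $u_1(s)$, the payoffs therefore solve
\[
\det\big(M-u_1(s)\mathbf 1\mathbf 1^T\big)=0 .
\]
This polynomial is not identically zero: take $u_1(s)=0$ and let $M$ be a permutation matrix compatible with that choice. There are finitely many choices of the submatrix and of $s$, so the exceptional payoffs form a null set.
\end{proof}

\noindent\textbf{Remark 3:} Theorem \ref{main} and Corollary \ref{cor-switch} cover several other procedures.
\begin{itemize}
\item The stationary-distribution procedure of \citet{HM} has form (ii), once we adopt convention (\ref{rates}) for actions not yet played.
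\item Conditional smooth fictitious play in the manner of \citet{FL} has form (ii). Take $q_i(x;j,k)$ to be $m_i$ times the probability of $k$ under a logit response to the rounds in which $j$ was played, with the uniform response if there are none. The temperature may depend on the number of these rounds.
\item Consider switching probabilities $g(X_i/t)$, as in \citet{Cahn}. Suppose that $g=0$ on $(-\infty,0]$, that $0\le g\le g_0:=(1-\beta)/(m-1)$, and that $g(y)/y^\kappa$ is nonincreasing for $y>0$. This rule has form (i), with $\lambda_i=t^\kappa/g_0$ and with $q_i=\lambda_i\,g(X_i/t)$ in the first line of (\ref{rates}).
\end{itemize}
The theorem does not cover rules that depend on the order of past observations, such as optimistic rules. Nor does it cover rules that update all rows with fractional weights, as in \citet{BM}.

\section{Conclusions}\label{sec-concl}

Slow convergence of regret matching occurs at every mixed limit of every game. Several questions remain. When the affine hull of $\mathcal C$ contains a point mass, we bound from below the distance to each mixed equilibrium, but not the distance to the set $\mathcal C$. It would be interesting to know which rates the latter can have. Under the hypothesis of Corollary \ref{cor-exact}, one may ask whether $t^{1/3}d_t$ has a limit law. Finally, our constants grow with the number of action profiles, and we have not tried to find their correct dependence on the size of the game.

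\appendix
\section{Appendix A: A Martingale Inequality}

We use the following standard bound.

\begin{lemma}\label{lem-mart}
Let $\eta_t$ be $\mathcal F_{t+1}$-measurable with $|\eta_t|\le1$. With probability at least $1-\delta$, for all $n$,
\[
\sum_{t\le n}\eta_t\le\sum_{t\le n}E[\eta_t+\eta_t^2\mid\mathcal F_t]+\log(1/\delta).
\]
\end{lemma}

\begin{proof}
Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp\big(\sum_{t\le n}(\eta_t-E[\eta_t+\eta_t^2\mid\mathcal F_t])\big)$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, it ever exceeds $1/\delta$ with probability at most $\delta$.
\end{proof}

\section{Appendix B: Proof of Lemma \ref{lem-switch}}

It suffices to treat player $1$, since we may relabel the players, take a union bound and rescale $\delta$. In this appendix we write $X_t:=X_1(x_t)$, with $X_0=0$, and $r_t$ stands for $r_{1,t}$. Define
\[
p_t:=E[\sigma_{1,t}\mid\mathcal F_t],\qquad G_t:=E\big[u_1(s_t^{[1]})-u_1(s_t)\mid\mathcal F_t\big].
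\]
Only the row of the action $s_{t,1}$ is nonzero in $X_t-X_{t-1}$. The definition of the procedure and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{pG}
G_t=\frac{\langle X_t^+,X_t-X_{t-1}\rangle}{\mu t},\qquad p_t\le\frac{\sqrt m\,r_t}\mu .
\end{equation}

\medskip
\noindent\textbf{Part (i) - Regrets}

\medskip
\noindent The function $X\mapsto\|X^+\|_2^3$ is convex, with gradient $3\|X^+\|_2X^+$. By (\ref{pG}),
\[
\|X_t^+\|_2^3-\|X_{t-1}^+\|_2^3\le3\mu t^2r_tG_t .
\]
Divide by $t^2$ and sum over $t\le n$. On the left, the coefficient of $r_n^3$ is $n$. For $t<n$, the coefficient of $r_t^3$ is $t(2t+1)/(t+1)^2\ge3/4$. Hence
\begin{equation}\label{U}
U_n:=nr_n^3+\frac34\sum_{t<n}r_t^3\ \le\ 3\mu\sum_{t\le n}r_tG_t .
\end{equation}

Let $a:=\beta/(200\sqrt m)$. We apply Lemma \ref{lem-conc} with
\[
\theta_1(x):=a\,\|X_1(x)^+\|_2/|x|,\qquad h_1(x,s):=\theta_1(x)\,u_1(s),
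\]
and with $h_i=\theta_i=0$ for $i>1$. Each entry in row $j$ of $X_1(x)$ is at most the number of times $j$ was played. So $\|X_1(x)^+\|_2\le\sqrt m\,|x|$, and $\theta_1\le\beta/200$ is admissible. For this choice,
\[
E[\zeta_t\mid\mathcal F_t]=ar_tG_t-\frac{24}\beta a^2r_t^2p_t,\qquad\zeta_t^2\le2a^2r_t^2\sigma_{1,t}\le1 .
\]
Use (\ref{tail}) at every horizon $n+1$, and Lemma \ref{lem-mart} with $\eta_t=-\zeta_t$. Since $2\le1/\beta$, with probability at least $1-2\delta$ we have, for all $n$,
\[
a\sum_{t\le n}r_tG_t\ \le\ \frac{25a^2}\beta\sum_{t\le n}r_t^2p_t+2\ell_{n+1}\ \le\ \frac a{8\mu}\sum_{t\le n}r_t^3+2\ell_{n+1}.
\]
The last step uses (\ref{pG}). Substitute this in (\ref{U}) and use $\sum_{t\le n}r_t^3\le\frac43U_n$. We obtain $U_n\le U_n/2+6\mu\ell_{n+1}/a$, that is,
\begin{equation}\label{Ubound}
U_n\le\frac{2400\,\mu\sqrt m}\beta\,\ell_{n+1}\quad\text{for all }n.
\end{equation}
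This bounds both $nr_n^3$ and $\sum_{t\le n}r_t^3$ as required.

\medskip
\noindent\textbf{Part (ii) - Switches}

\medskip
\noindent Apply Lemma \ref{lem-mart} with $\eta_t=t^{-2/3}\sigma_{1,t}$, and then (\ref{pG}) and Young's inequality. With probability at least $1-\delta$, for all $n$,
\[
\sum_{t\le n}t^{-2/3}\sigma_{1,t}\ \le\ 2\sum_{t\le n}t^{-2/3}p_t+\log\frac1\delta\ \le\ \frac{2\sqrt m}\mu\sum_{t\le n}\Big(\frac2{3t}+\frac{r_t^3}3\Big)+\log\frac1\delta .
\]
By (\ref{Ubound}), the right side is at most $C\log((n+2)/\delta)$. Summing over the players completes the proof. \qed

\end{document}
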